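# When Is the Optimal Information Manifold Smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a sender with smooth preferences and a smooth prior persuade in a smooth way? An optimal multi-dimensional policy projects the state onto a lower-dimensional set, the optimal information manifold. We study this set for quadratic preferences and show that the answer depends on how many directions the sender conceals. On a convex state space with a bounded, continuous, positive density, the set is always a Lipschitz manifold without holes. If one direction is concealed and the density is $C^2$, the manifold is $C^{1,\alpha}$ at every point, whatever the dimension of the state. With many concealed directions, smoothness fails. We construct a $C^\infty$ prior on a convex subset of $\mathbb R^{14}$ for which the manifold of the unique optimal policy has a conical singularity.

**Keywords:** Bayesian Persuasion, Information Design, Martingale Transport, Regularity

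**JEL:** C61, D82, D83

## 1. Introduction

A seller who knows many attributes of her products, or a policymaker who observes many sectors, usually gains from disclosing only part of what she knows. Malamud and Schrimpf (2021) describe the optimal way to do so as a non-linear dimension reduction. The sender maps each state to a point on an *optimal information manifold* $\Xi$. She reveals the directions in which her utility is convex and conceals the others.

Much of the economics in this description comes from the tangent planes of $\Xi$. They determine which states are pooled and how the expected attributes move together across signals. In the insider trading model of Rochet and Vila (1994), the slope of $\Xi$ is the price impact of a trade. Yet the general theory only places $\Xi$ inside a Lipschitz graph. It leaves room for gaps and corners, and it supplies tangent planes only almost everywhere. One may hope that such defects are caused by irregular priors alone. We examine this hope for quadratic preferences, the benchmark of the literature, and obtain three results.

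*First,* the manifold has no holes. It is a Lipschitz manifold without boundary in the state space, and any two signals are strictly ordered.

*Second,* if the sender conceals a single direction, the manifold has a Hölder continuous tangent plane at every point. This holds in all dimensions, and there is no exceptional set.

*Third,* this conclusion is false in general. If at least two directions are revealed and at least twelve are concealed, there is an infinitely differentiable prior on a convex state space whose optimal manifold has a conical singularity. Preferences are quadratic, the optimal policy is unique, and the prior is bounded away from zero on all pools near the singular point. The sender creates the singularity herself.

The second and third results hold under the same assumptions on the prior. The number of concealed directions is thus what separates them.

Section 2 discusses related work and Section 3 sets up the model. Sections 4, 5 and 6 state the three theorems and explain the arguments. Section 7 gives applications and Section 8 concludes. The proofs are in the Appendix.

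## 2. Literature Review

We work in the framework of Kamenica and Gentzkow (2011). The two-dimensional quadratic problem goes back to Rochet and Vila (1994) and Rayo and Segal (2010). Kramkov and Xu (2019) and Dworczak and Kolotilin (2024) characterize its solution through a monotone set in the plane. Tamura (2018) solves the Gaussian case in any dimension, where the manifold is linear.

The closest papers are Malamud and Schrimpf (2021) and Kramkov and Sîrbu (2022, 2023). The former introduces $\Xi$, places it inside a Lipschitz manifold, and studies its Hausdorff dimension in order to derive first-order conditions almost everywhere. A companion statement on the exact dimension appears in Malamud, Xu and Didisheim (2022). Kramkov and Sîrbu prove duality, purity and uniqueness for quadratic preferences, and their duality theorem is our starting point. To our knowledge, neither differentiability at every point in higher dimensions nor a singular solution with a smooth prior was known.

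The constraint that each signal is the mean of its pool is the self-consistency condition of Hastie and Stuetzle (1989). For planar curves, Duchamp and Stuetzle (1996) turn it into an equation for curvature. Equation (B.2) below is its analog in our setting.

Several of our tools have precedents elsewhere. The proof of Theorem 1 is modeled on Caffarelli's (1992) strict convexity theorem for optimal transport, and it uses a differential inequality of the kind found in Forzani and Maldonado (2004). The contraction of pools in that proof is related to the concavity of conditional densities studied by Ciosmak (2019). Theorem 2 uses doubling of variables and a generic perturbation, as in Crandall, Ishii and Lions (1992). Its slope bound is the counterpart of the gradient estimate of Bartnik and Simon (1982) for maximal hypersurfaces. Symmetric cones are a classical source of singular solutions to variational systems; see Lawson and Osserman (1977) and Šverák and Yan (2000). None of these regularity results applies directly, because the boundary of a pool is determined by competition with distant signals. The equation for $\Xi$ is therefore non-local.

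## 3. Model

The state $\omega\in\Omega\subset\mathbb R^M$ has density $\mu_0$. The sender commits to a signal, and the receiver's action $a$ is the posterior mean of $\omega$. An information design is thus a joint distribution of $(a,\omega)$ with $E[\omega|a]=a$. The sender maximizes $E[W(a)]$, where $W(a)=\frac12a^\top Ha$. Adding a linear term to $W$ would not change the problem.

**Assumption 1.** *The set $\Omega$ is bounded, open and convex. The density $\mu_0$ is bounded, and it is bounded away from zero on compact subsets of $\Omega$. The symmetric matrix $H$ has $\nu\ge1$ positive and $m=M-\nu\ge1$ negative eigenvalues.*

We call $\nu$ and $m$ the numbers of *revealed* and *concealed* directions. After a linear change of variables, $H=\operatorname{diag}(I_\nu,-I_m)$. We write $x_u$ for the first $\nu$ coordinates of a vector $x$, and $|x|$ for its Euclidean norm. Let
$$\langle x,y\rangle=x^\top Hy,\qquad q(x)=\langle x,x\rangle,\qquad \ell_x(y)=\langle x,y\rangle-\tfrac12q(x)=W(y)-\tfrac12q(y-x).$$
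Thus $\ell_x$ is the tangent plane to $W$ at $x$. We use the following result.

**Proposition 1 (Kramkov and Sîrbu, 2022, Theorem 2.5 and Example 2.4).** *An optimal design exists. There is a 1-Lipschitz map $f:\mathbb R^\nu\to\mathbb R^m$, with graph $G$, such that the convex function $p=\sup_{x\in G}\ell_x$ has expectation equal to the sender's value. Every optimal design satisfies $a\in G$ and $p(\omega)=\ell_a(\omega)$ almost surely.*

The function $p$ is finite on $\Omega$. We have $p\ge W$, with equality exactly on $G$. Since $Ha=\nabla p(\omega)$ almost surely, the optimal design is unique and is given by a pure policy $a(\omega)$.

**Definition 1.** The *optimal information manifold* $\Xi$ is the intersection of $\Omega$ with the support of $a(\omega)$. The *pool* of $x\in G$ is the compact convex set $Pool(x)=\{y\in\overline\Omega:\ p(y)=\ell_x(y)\}$. If $y\in Pool(x)$, we call $x$ a *projection* of $y$.

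Every $y\in\Omega$ has a projection, and the correspondence $Pool$ has a closed graph. A point $x+n\in\overline\Omega$ belongs to $Pool(x)$ if and only if
$$2\langle n,\Delta\rangle\le q(\Delta)\qquad\text{whenever }x+\Delta\in G.\tag{1}$$

## 4. The Manifold Has No Holes

Proposition 1 gives $\Xi\subset G$, and hence the weak ordering $q(x-z)\ge0$ of any two signals. It does not say that all of $G\cap\Omega$ is used or that the ordering is strict. Both statements are true.

**Theorem 1 ($\Xi$ is a strictly ordered manifold).** *Under Assumption 1, $\Xi=G\cap\Omega$. Hence $\Xi$ is a $\nu$-dimensional Lipschitz manifold without boundary. For each compact $K\subset\Omega$ there are $\beta\in(0,1]$ and $C>0$ such that:*

*(i) $|x-z|^{1+1/\beta}\le C\,q(x-z)$ for all $x,z\in\Xi\cap K$;*

*(ii) $|x-z|\le C|y-z|^\beta$ whenever $z\in\Xi\cap K$ and $x$ is a projection of $y\in K$;*

*(iii) if $x$ is a projection of $y\in K$, then $x$ lies in a compact subset of $\Omega$ that depends only on $K$, and $x-(y-x)/C\in Pool(x)$.*

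Property (iii) drives the others. A signal is the mean of its pool, and the mass of a pool cannot pile up at one edge. A pool that extends in some direction must therefore extend a comparable distance in the opposite direction. At the rim of a hole, pools would have to be lopsided.

## 5. Concealing One Direction

When $m=1$, the manifold is a hypersurface.

**Theorem 2 (One concealed direction implies differentiability).** *Suppose that Assumption 1 holds, $m=1$, and $\mu_0\in C^2(\Omega)$. Then, near each of its points, $\Xi$ is the graph of a function $f\in C^{1,\alpha}$, for some $\alpha>0$, with $\sup|\nabla f|<1$.*

By (1), the pool of *every* signal $(u,f(u))\in\Xi$ then lies on the line with direction $(\nabla f(u),1)$, and this direction varies continuously with the signal.

To see why the theorem holds, shift a copy of $\Xi$ slightly upward. Find the pair of points at which the two copies are farthest apart, measuring separation by $-q$. The pools of these points lie on a common line. Maximal separation forces the pool of the lower point to sit higher on that line than the pool of the upper point. But each pool is centered at its own signal, so the order must be the opposite.

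The variation of the prior, or a localizing penalty, can resolve this contradiction only if the pools are long. Hence the extreme slopes of $\Xi$ occur at signals with long pools. At such signals, (1) pinches $\Xi$ between two smooth surfaces, and this controls the slope everywhere else.

## 6. Concealing Many Directions

The preceding argument compares positions on a line, and it has no analog for pools of higher dimension. The next theorem shows that the conclusion itself fails.

**Theorem 3 (Smooth priors can have singular manifolds).** *Let $\nu\ge2$ and $m\ge12$. There exist $\Omega$ and $\mu_0$ satisfying Assumption 1, with $\mu_0$ the restriction of a $C^\infty(\mathbb R^M)$ function, such that $\Xi$ has no tangent plane at the origin. For some $s>0$, its tangent cone there is*
$$\mathbb R^{\nu-2}\times\{(re^{i\theta},\ s\,re^{5i\theta},\ 0):\ r\ge0,\ \theta\in\mathbb R\}\ \subset\ \mathbb R^{\nu-2}\times\mathbb C\times\mathbb C\times\mathbb R^{m-2}.$$
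*The singular set has dimension $\nu-2$. The density is bounded away from zero on the pools of all signals near the origin.*

The manifold is explicit. For $\nu=2$ and $m=12$, identify $\mathbb R^{14}$ with $\mathbb C^7$, the first complex coordinate being the revealed one. Then $\Xi$ is parametrized by
$$X(r,\theta)=\frac{\big(re^{i\theta},\ s\,re^{5i\theta},\ r^2e^{2i\theta},\ r^2e^{4i\theta},\ \dots,\ r^2e^{10i\theta}\big)}{1-\kappa r^2},\qquad \kappa=\frac5{1-s^2},\tag{2}$$
with $0\le r<R$. The prior we construct tends to zero on a part of $\partial\Omega$ away from the singular pool, as Assumption 1 permits.

The difficulty is to center every pool at its signal. Near the vertex, pools have width of order $r$ in the two concealed directions of the cone. A smooth prior is almost constant across that width, so it cannot tilt the pools directly.

In the ten remaining concealed directions, however, pools stay long. States far out in those directions are contested by several rays of the cone, and the competition cuts each pool down to thin slivers. These slivers are displaced in the two short directions as well. By putting weight on suitable slivers, a smooth prior can move the mean of a pool in all twelve directions.

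## 7. Applications

### 7.1 Local Information and Aggregate Volatility

A planner informs $M$ sectors, each of which matches its action to its expected local state. She values this adaptation but dislikes volatility in the aggregate action. Up to a constant, her expected payoff is that of $W(a)=\sum_ia_i^2-\gamma(\sum_ia_i)^2$. If $\gamma M>1$, exactly one direction is concealed. Theorem 2 then applies for any number of sectors.

### 7.2 Product Information and Price Impact

In the $N$-product extension of Rayo and Segal (2010) studied by Malamud and Schrimpf (2021), uniform acceptance rates give $W(a)=\sum_{i=1}^Na_ia_{N+i}$. Here $a_i$ is the seller's expected profit on product $i$ and $a_{N+i}$ is the buyer's expected value. In this model, $\nu=m=N$.

**Corollary 1.** *Under Assumption 1, $\Xi$ is the graph of a strictly monotone homeomorphism between open subsets of $\mathbb R^N$. This map and its inverse are locally Hölder continuous. If $N=1$ and $\mu_0\in C^2$, it has a continuous and strictly positive derivative. If $N\ge12$, it can fail to be differentiable for a $C^\infty$ prior.*

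Indeed, by Theorem 1(i), each of the two coordinate projections of $\Xi$ is injective, with a locally Hölder inverse. Their images are open by invariance of domain. The other two claims restate Theorems 2 and 3.

For $N=1$, the map is the pricing rule of Rochet and Vila (1994); see Kramkov and Xu (2019). Price impact is therefore positive, finite and continuous along $\Xi$.

## 8. Conclusion

Under Assumption 1, optimal persuasion projects the state onto a Lipschitz manifold without holes. With one concealed direction, a smooth prior makes this manifold continuously differentiable. With many concealed directions, it need not do so.

We have not determined the exact threshold. The cases $2\le m\le11$, and the case of curves ($\nu=1$) with $m\ge2$, are not covered by Theorems 2 and 3. It would also be useful to know the best exponent in Theorem 2, and to extend Theorems 1 and 2 beyond quadratic preferences.

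# Appendix

## A. Proof of Theorem 1

We may take $K$ convex. Let $K_1\subset K_2\subset\Omega$ be its closed neighborhoods of radii $\rho$ and $2\rho$. Let $\lambda$ be the distribution of $a(\omega)$. It is concentrated on $G\cap\Omega$.

**Step 1: Signals lie deep inside their pools.** We claim that, for a large $C_0$ and $\lambda$-almost every $x$,
$$L(y)\le C_0L(x)\quad\text{for all }y\in Pool(x)\cap K_1\text{ and all affine }L\text{ that are nonnegative on }Pool(x).\tag{A.1}$$

Suppose not. A violating $L$ can be rescaled and perturbed to have rational coefficients. Hence there are a single $L$ and a compact set $\Sigma\subset G$, with $\lambda(\Sigma)>0$, such that for every $x\in\Sigma$:

- $L\ge0$ on $Pool(x)$;
- $L(x)\le1/C_0$;
- $L\ge1$ at some point of $Pool(x)\cap K_1$.

Put $A=a^{-1}(\Sigma)$. Choose distinct points $x_i$ dense in $\Sigma$, and choose $y_i\in Pool(x_i)\cap K_1$ with $L(y_i)\ge1$. The functions $p_n=\max_{i\le n}\ell_{x_i}$ converge uniformly on $\Omega$ to $p_\Sigma=\max_{x\in\Sigma}\ell_x$, and $p_\Sigma=p$ on $A$.

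The polyhedra $C_i=\{p_n=\ell_{x_i}\}$, $i\le n$, have disjoint interiors, and $y_i\in C_i$. Contract $A\cap C_i$ toward $y_i$ by the factor $\tau=\min(1/2,\rho/\operatorname{diam}\Omega)$. The image stays in $C_i$, so the union of the images has volume $\tau^M|A|$. This union lies in $K_2\cap\{L\ge1/2\}$. By convexity of $p$, it also lies in the set where $p-p_\Sigma\le\sup_\Omega(p_\Sigma-p_n)$.

Letting $n\to\infty$, we find that $K_2\cap\{L\ge1/2\}\cap\{p=p_\Sigma\}$ has volume at least $\tau^M|A|$. Up to a null set it is contained in $A$. Since $L\ge0$ on $A$ and $E[\omega|a]=a$,
$$\frac{|A|\sup\mu_0}{C_0}\ \ge\ \int_\Sigma L\,d\lambda\ =\ \int_AL\,\mu_0\,dy\ \ge\ \tfrac12\tau^M|A|\inf_{K_2}\mu_0 .$$
This is false for large $C_0$, which proves (A.1).

**Step 2: Proof of (i) and (ii).** Fix $z\in G\cap K$ and let $g=p-\ell_z\ge0$. For almost every $y\in K_1$, put $x=a(y)$ and apply (A.1) to $L=\ell_x-\ell_z$. This gives $g(y)\le C_0q(x-z)/2$. With $\beta=1/C_0$,
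$$(y-z)\cdot\nabla g(y)=\langle x-z,y-z\rangle=g(y)+\tfrac12q(x-z)\ \ge\ (1+\beta)g(y).$$
Integrating along almost every ray from $z$, and using continuity, we get $0\le g(y)\le C|y-z|^{1+\beta}$ on $K_1$.

The subgradients of $g$ at $y\in K$ are therefore bounded by $C|y-z|^\beta$. This is (ii), for all $z\in G\cap K$. In particular, states near $z$ have signals near $z$, so $z\in\Xi$. Hence $\Xi=G\cap\Omega$.

For (i), evaluate the inequality $\ell_x-\ell_z\le g$ at $z+tH(x-z)/|x-z|$. We obtain $t|x-z|-q(x-z)/2\le Ct^{1+\beta}$. Now take $t$ to be a small multiple of $|x-z|^{1/\beta}$.

**Step 3: Proof of (iii).** By separation, (A.1) implies that $x-(y-x)/C_0\in Pool(x)$ for almost every $y\in K_1$ and $x=a(y)$. Such $x$ lie in the compact convex set $(K_1+C_0\overline\Omega)/(1+C_0)\subset\Omega$. Subgradients of $p$ are limits of convex combinations of nearby gradients. Hence every projection $x$ of every $y\in K$ lies in this set.

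The midpoint $\hat y=(x+y)/2$ has $x$ as its only projection. Indeed, if $z$ is a projection of $\hat y$, then $\ell_x-\ell_z$ is nonnegative at $x$ and $y$ and vanishes at $\hat y$. It therefore vanishes at $x$. So $z$ is a projection of $x$, and $z=x$ by (ii).

Thus $a(y')\to x$ as $y'\to\hat y$. Apply the almost-everywhere statement on a neighborhood of the compact set $(K+\overline\Omega)/2$ and pass to the limit. **Q.E.D.**

## B. Proof of Theorem 2

Translate a given point of $\Xi$ to the origin. Let $K\subset\Omega$ be a closed ball around it, of radius $20r_0\le1$, and let $\beta$ be its exponent in Theorem 1. Constants $c,C>0$ may change from line to line.

A *unit normal* is a vector $N$ with $q(N)=-1$ and $N_M>0$. On bounded sets of unit normals, $-\langle N,N'\rangle-1$ is comparable to $|N-N'|^2$. At a point $x\in G$ where $f$ is differentiable and $|\nabla f|<1$, we set $N(x)=(\nabla f,1)/\sqrt{1-|\nabla f|^2}$.

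### B.1 Pools and Curvature

**Lemma B.1.** *Let $x,z\in\Xi$, let $b>0$, and let $N,N'$ be unit normals with $x\pm bN\in Pool(x)$ and $z\pm bN'\in Pool(z)$. Then $f$ is differentiable at both points, $N=N(x)$, $N'=N(z)$, and*
$$-\langle N,N'\rangle-1\le q(x-z)/(2b^2).\tag{B.1}$$

**Proof.** By (1), $2b|\langle N,\Delta\rangle|\le q(\Delta)$ whenever $x+\Delta\in G$. This gives differentiability. At $y=x\pm bN$ and $y'=z\mp bN'$ we have $p=W+b^2/2$. Since $p$ is convex and $p\ge W$ at their midpoint, $q(y-y')\ge-4b^2$. Adding these inequalities for the two choices of sign gives (B.1). **Q.E.D.**

Suppose that $|\nabla f|<1$ at $x\in\Xi$ and that $f$ has a second-order Taylor expansion there. For a nonzero multiple $n$ of $N(x)$, the function $\Delta\mapsto2\langle n,\Delta\rangle$ on $G-x$ is, to second order, a quadratic form on the tangent plane. Its eigenvalues $k_1\ge\dots\ge k_\nu$ relative to $q$ are the *curvatures in direction $n$*. We call such a point *balanced* if
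$$\int_{\{\sigma:\ x+\sigma n\in Pool(x)\}}\sigma\prod_{i=1}^\nu(1-\sigma k_i)\,\mu_0(x+\sigma n)\,d\sigma=0.\tag{B.2}$$
This does not depend on the choice of $n$. By (1), the pool lies on the line $x+\mathbb Rn$, and each factor $1-\sigma k_i$ is nonnegative on it.

**Lemma B.2.** *Let $\mathcal G=\{(x,y):\ y\in\Omega\cap Pool(x)\}$. The pairs in $\mathcal G$ for which $y=x$, or $x$ is not balanced, have zero $M$-dimensional Hausdorff measure.*

**Proof.** Let $\Xi_j$ be the set of $x\in\Xi$ such that $x\pm N/j\in Pool(x)$ for a unit normal with $|N|\le j$. If $y\notin G$ and $x$ is a projection of $y$, then $q(y-x)<0$. By Theorem 1(iii), $x$ belongs to some $\Xi_j$.

On $\Xi_j$, the normal is Lipschitz by (B.1). Also, $f$ is touched there from above and below by paraboloids of a fixed opening. Apply Alexandrov's theorem to the two envelopes of these paraboloids. At almost every point of $\Xi_j$, we find that $f$ has a second-order expansion and that the derivative of $N|_{\Xi_j}$ has eigenvalues $-k_i$, the $k_i$ being the curvatures in direction $N$.

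The map $(x_u,\sigma)\mapsto x+\sigma N(x)$ therefore has Jacobian $\prod_i(1-\sigma k_i)$ times a positive function of $x$. Almost every state has a single projection. The area formula and $E[\omega|a]=a$ now show that almost every state projects onto a balanced point.

The pairs with $y=x$ form a set of dimension $M-1$. For any other pair, the midpoint $\hat y=(x+y)/2$ has the single projection $x$, by Step 3 of Appendix A. So the midpoints of the unbalanced pairs form a null set. If $x+\Delta$ is a projection of $\hat y+h$, then
$$4\langle\Delta,h\rangle\ \ge\ q(\Delta)+\big[q(\Delta)-2\langle y-x,\Delta\rangle\big].$$
Both terms on the right are nonnegative. Hence $q(\Delta)$ and $|\langle y-x,\Delta\rangle|$ are $O(|\Delta||h|)$. Since $q(y-x)<0$, we also have $|\Delta|^2=O(q(\Delta)+\langle y-x,\Delta\rangle^2)$. Thus $|\Delta|=O(|h|)$ as $h\to0$. The map $\hat y\mapsto(x,y)$ is therefore pointwise Lipschitz, and such maps preserve null sets. **Q.E.D.**

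### B.2 The Comparison Argument

**Lemma B.3 (Maximal separation requires a long pool).** *For each $\Lambda\ge1$ there is $c>0$ with the following property. Let $z\in\Xi$ with $|z_u|\le2r_0$, and let $V$ be a unit normal with $|V|\le\Lambda$. Let $0<d\le r_0/2$, $0<\varepsilon\le r_0/\Lambda$ and $\delta>0$. Maximize*
$$J(x,x')=-q(x-\varepsilon V-x')-\delta\,q(x-z)\quad\text{over }x,x'\in G\text{ with }|x_u-z_u|\le2d.$$
*If all maximizers have $|x_u-z_u|<d$, then one of them satisfies, with $n'=x-\varepsilon V-x'$,*
$$x'+\sigma n'\in Pool(x')\qquad\text{for all }\ |\sigma|\le\frac{c\,d^{1/\beta}}{\sqrt\delta+|n'|}.$$

**Proof.** At a maximizer, $x'$ is a projection of $x-\varepsilon V$. Comparing with the choice $x'=x$ gives $|n'|^2\ge-q(n')\ge\varepsilon^2$.

*Step 1: Perturbation.* Add $2\langle v,x\rangle+2\langle v',x'\rangle$ to $J$, with $v,v'$ small. At a maximizer of the perturbed function, redefine
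$$y'=x-\varepsilon V+v',\qquad n'=y'-x',\qquad n=-n'-\delta(x-z)+v+v',\qquad y=x+\frac n{1+\delta}.$$
Then $(x',y')\in\mathcal G$, and $(v,v')$ is an affine function of $(x,y,x',y')$.

By monotonicity of $\partial p$, a pair $(x,y)\in\mathcal G$ is a Lipschitz function of $y+Hx\in\mathbb R^M$. So the product of $\mathcal G$ with the null set of Lemma B.2 has zero $2M$-dimensional measure. For almost every $(v,v')$, we conclude the following: if $(x,y)\in\mathcal G$, then $x$ and $x'$ are balanced and $n\ne0$.

Let $(v,v')\to0$ through such values. Along a subsequence, the maximizers converge to a maximizer of $J$. Far enough along it,
$$|x_u-z_u|<d,\qquad |n'|\ge\varepsilon/2,\qquad |n+n'|\le C\delta,\qquad |x-y'|\le2\Lambda\varepsilon .$$
Maximality says that
$$2\langle n,\Delta\rangle+2\langle n',\Delta'\rangle\le q(\Delta-\Delta')+\delta q(\Delta)\tag{B.3}$$
whenever $x+\Delta\in G$, $x'+\Delta'\in G$ and $|\Delta_u|\le d$.

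Let $L\ge1$ be the length of the interval $\{\sigma:x'+\sigma n'\in Pool(x')\}$, which contains $0$ and $1$. It suffices to show that $L(\sqrt\delta+|n'|)\ge c_1d^{1/\beta}$ for a small constant $c_1$. Theorem 1(iii) then gives a comparable length on each side of $x'$, and we can pass to the limit.

Suppose instead that
$$L(\sqrt\delta+|n'|)<c_1d^{1/\beta}.\tag{B.4}$$
Then $\varepsilon$, $\delta L^2$, $L|n|$ and $L|n'|$ are all at most $Cc_1d^{1/\beta}$. By Theorem 1(ii), $|x-x'|\le d$, and all states used below lie in $K$. Moreover, a state within $4L(|n|+|n'|)$ of $x$ has all its projections within $d$ of $x$, and likewise for $x'$. For such states it is enough to check (1) with $|\Delta_u|\le d$.

Taking $\Delta'=0$ in (B.3) now gives $y\in Pool(x)$. Hence $x$ and $x'$ are balanced.

*Step 2: Comparing the pools.* Let $k_1,\dots,k_\nu$ be the curvatures at $x$ in direction $n$, and let $k'_1,\dots,k'_\nu$ be those at $x'$ in direction $-n'$. By Theorem 1(iii), both pools extend on both sides of their signals. Write
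$$Pool(x)=\{x+\sigma n:\ 1/k_{\nu+1}\le\sigma\le1/k_0\},\qquad Pool(x')=\{x'-\sigma n':\ 1/k'_{\nu+1}\le\sigma\le1/k'_0\}.$$
Both lists $(k_i)$ and $(k_i')$, $0\le i\le\nu+1$, are nonincreasing, with first term positive and last term negative. We claim that $k'_{\nu+1}>-1$ and
$$k_i\le\delta+j_i,\qquad\text{where }\ j_i=\frac{k_i'}{1+k_i'},\qquad 0\le i\le\nu+1.\tag{B.5}$$
The tool is the following inequality, obtained by completing the square. If $k>-1$ and $\Delta_u=(1+k)\Delta'_u$, then
$$q(\Delta-\Delta')+kq(\Delta')=(1+k)\,q\Big(\Delta'-\frac\Delta{1+k}\Big)+\frac k{1+k}q(\Delta)\ \le\ \frac k{1+k}q(\Delta).\tag{B.6}$$

For $i=0$, condition (1) at $x'$ gives $-2\langle n',\Delta'\rangle\le k_0'q(\Delta')$. Given $\Delta$, choose $\Delta'$ as in (B.6) with $k=k'_0$. Then (B.3) yields $2\langle n,\Delta\rangle\le(\delta+j_0)q(\Delta)$. Since $1/j_0\le L$, we get $x+n/(\delta+j_0)\in Pool(x)$, as claimed.

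For $i=\nu+1$, put $k=\delta-k_{\nu+1}>0$. Condition (1) at $x$ gives $2\langle n,\Delta\rangle\ge k_{\nu+1}q(\Delta)$. Use (B.3), and use (B.6) with $\Delta$ and $\Delta'$ exchanged. We obtain $2\langle n',\Delta'\rangle\le\frac k{1+k}q(\Delta')$ for $|\Delta'_u|\le d$. Hence $x'+\sigma n'\in Pool(x')$ for $0\le\sigma\le\min(2L,1+1/k)$. By the definition of $L$, this forces $1+1/k\le-1/k'_{\nu+1}$. That inequality gives both $k'_{\nu+1}>-1$ and (B.5).

For $1\le i\le\nu$, parametrize both tangent planes by their first $\nu$ coordinates. The span of the top $i$ eigenvectors at $x$ meets the span of the bottom $\nu-i+1$ eigenvectors at $x'$ in a nonzero vector $w$. Take $\Delta_u=tw$ and $\Delta'_u=tw/(1+k_i')$ in (B.3). Apply (B.6) and let $t\to0$. This completes the proof of (B.5).

*Step 3: Comparing the means.* In (B.2) at $x$, replace every $k_i$ by $\delta+j_i$, including those in the limits of integration. Note that $\delta+j_{\nu+1}<0$, because $|1/j_{\nu+1}|\le L<1/\delta$. By (B.5), the replacement reduces the positive part of the integral and enlarges the negative part. So the new integral is nonpositive. Substituting $\sigma=t/(1+\delta t)$, we obtain
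$$\int_{1/j_{\nu+1}}^{1/j_0}t\,\Gamma(t)\prod_{i=1}^\nu(1-tj_i)\,\mu_0(y'-tn')\,dt\le0,\qquad \Gamma(t)=\frac{\mu_0\big(x+\frac{t}{1+\delta t}n\big)}{(1+\delta t)^{\nu+3}\,\mu_0(y'-tn')}.\tag{B.7}$$

Let $\mathbb E$ denote the mean under the probability density proportional to $\prod_i(1-tj_i)\,\mu_0(y'-tn')$ on this interval. This is the distribution on $Pool(x')$ that appears in (B.2), shifted by $t=\sigma+1$. Since $x'$ is balanced, $\mathbb E[t]=1$. Also $|t|\le L$.

The two curves at which $\mu_0$ is evaluated in $\Gamma$ differ by $O(\varepsilon+\delta L)$ in position and by $O(\delta)$ in velocity. Since $\log\mu_0$ is $C^2$ on $K$,
$$|(\log\Gamma)'|\le C\big(\delta+|n'|(\varepsilon+\delta L)\big)\le C(\delta+|n'|^2).$$
By (B.4),
$$\mathbb E[t\,\Gamma(t)]/\Gamma(0)\ \ge\ 1-CL^2(\delta+|n'|^2)\ \ge\ 1-Cc_1^2 .$$
For small $c_1$, this contradicts (B.7). **Q.E.D.**

### B.3 The Slope Bound

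Take $V=e_M$, the last coordinate vector, and let $\varepsilon$ be small. For $x\in G$ with $|x_u|\le2r_0$, define the continuous function
$$g_\varepsilon(x)=\varepsilon^{-2}\max_{x'\in G}\big[-q(x-\varepsilon V-x')\big]=2\varepsilon^{-2}(p-W)(x-\varepsilon V)\ \ge\ 1 .$$
Let $j=4/\beta^2$, and let $z$ maximize $(2r_0-|x_u|)^jg_\varepsilon(x)$. Put $4d=2r_0-|z_u|$ and $g=g_\varepsilon(z)$. Then $g_\varepsilon\le2^jg$ for $|x_u-z_u|\le2d$.

By Theorem 1(i), the choice $\delta=C\varepsilon^2g\,d^{-2/\beta}$ makes $J\le0$ when $|x_u-z_u|\ge d$. Since $\max J\ge\varepsilon^2g$, Lemma B.3 applies. At the maximizer it provides, put $t^2=-q(n')$. Then $|n'|^2\ge t^2\ge\varepsilon^2g$, so $\sqrt\delta\le Cd^{-1/\beta}|n'|$. Hence $y=x'+\sigma n'\in Pool(x')$ for some $\sigma>0$ with $\sigma|n'|=cd^{2/\beta}$.

Let $w\in G$ have $w_u=y_u$. Since $x'$ is a projection of $y$,
$$|y-w|^2=-q(y-w)\le-q(y-x')=\sigma^2t^2 .$$
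Theorem 1(ii) now gives $\sigma|n'|=|y-x'|\le C(\sigma t)^\beta$. Thus $\sigma t\ge cd^{2/\beta^2}$ and $|n'|/t\le Cd^{-2/\beta^2}$.

Finally, $0\le q(x-x')=q(n'+\varepsilon V)$ implies $t^2\le2\varepsilon|n'|$. Therefore
$$\sqrt g\ \le\ t/\varepsilon\ \le\ 2|n'|/t\ \le\ Cd^{-2/\beta^2}.$$
So $d^jg\le C$. It follows that $g_\varepsilon\le C_1$ for $|x_u|\le r_0$, uniformly in small $\varepsilon$.

At a point of differentiability, take $x'_u=x_u+\varepsilon h$ and let $\varepsilon\to0$. We get $(1+\nabla f\cdot h)^2-|h|^2\le C_1$ for every $h\in\mathbb R^\nu$. This means that $|\nabla f|^2\le1-1/C_1$. Consequently,
$$q(x-x')\ge|x_u-x'_u|^2/C_1\qquad\text{for }x,x'\in G\text{ with }|x_u|,|x'_u|\le r_0.\tag{B.8}$$

### B.4 Hölder Continuity of the Normal

Fix $z\in\Xi$ with $|z_u|\le r_0/4$, and set $d=r_0/4$. Let $\mathcal D$ be the set of $x\in G$ with $|x_u-z_u|\le2d$ at which $f$ is differentiable. Let $\mathcal V$ be the compact set of unit normals with $V_M^2\le C_1$. It contains $N(x)$ for all $x\in\mathcal D$. Define
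$$F_{\kappa,V}(x)=\langle N(x),V\rangle^2-1-\kappa\,q(x-z),\qquad \mathcal L_\kappa=\{x\in\mathcal D:\ x\pm c_2\kappa^{-1/2}N(x)\in Pool(x)\}.$$
We claim that, for suitable $c_2$ and $\kappa_0$,
$$\sup_{\mathcal D}F_{\kappa,V}=\sup_{\mathcal L_\kappa}F_{\kappa,V}\qquad\text{for all }\kappa\ge\kappa_0,\ V\in\mathcal V.\tag{B.9}$$

To prove this, take $\delta=\varepsilon^2\kappa$ in $J$. If $x'$ is a projection of $x-\varepsilon V$, then $q(x-x')\le2\varepsilon\langle V,x-x'\rangle$. For small $\varepsilon$, Theorem 1(ii) and (B.8) give $|x-x'|\le C\varepsilon$. Hence $\varepsilon\le t\le|n'|\le C\varepsilon$, where again $t^2=-q(n')$. For $\kappa\ge\kappa_0$, all maximizers therefore satisfy $|x_u-z_u|<d$. Lemma B.3 provides one with $x'\in\mathcal L_\kappa$.

Keep $\kappa$ fixed and let $\varepsilon\to0$. By (1), $\langle N(x'),x-x'\rangle=O(\varepsilon^2)$. Since $x-x'=n'+\varepsilon V$ and $n'$ is parallel to $N(x')$, we get $t/\varepsilon=|\langle N(x'),V\rangle|+o(1)$. Thus
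$$\varepsilon^{-2}\max J=1+F_{\kappa,V}(x')+o(1).$$
On the other hand, fix any $x\in\mathcal D$ and let $V^T$ be the tangential component of $V$ at $x$. Choosing $x'=x-\varepsilon V^T+o(\varepsilon)$ in $G$ gives $\varepsilon^{-2}\max J\ge1+F_{\kappa,V}(x)-o(1)$. This proves (B.9).

Let $\Phi(\kappa)=\min_{V\in\mathcal V}\sup_{\mathcal D}F_{\kappa,V}$, and let $V$ attain the minimum. The function $\Phi$ is nonnegative, bounded and nonincreasing. Choose $\bar x$ in the compact set $\mathcal L_{2\kappa}$ to minimize $|\bar x_u-z_u|$. By (B.1) and (B.8), there is $C_2>1$ such that
$$\langle N(x),N(\bar x)\rangle^2-1\le C_2\,\kappa\,q(x-z)\qquad\text{for all }x\in\mathcal L_{2\kappa}.$$
Put $\tau=1/C_2$. The vector $(1-\tau)V+\tau N(\bar x)$ has $q\le-1$, so scaling it down gives some $V'\in\mathcal V$. By convexity of the square, every $x\in\mathcal L_{2\kappa}$ satisfies
$$\langle N(x),V'\rangle^2-1\le(1-\tau)\big[\Phi(\kappa)+\kappa q(x-z)\big]+\kappa q(x-z).$$
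Now (B.9) gives $\Phi(2\kappa)\le(1-\tau)\Phi(\kappa)$. Hence $\Phi(\kappa)\le C\kappa^{-2\alpha}$ for some $\alpha\in(0,1/2]$.

Taking $\kappa=1/r$, we see that $N$ has oscillation at most $Cr^\alpha$ on $\mathcal D\cap\{|x_u-z_u|\le r\}$. The constants do not depend on $z$. Since $f$ is Lipschitz, it is $C^{1,\alpha}$ near the origin. **Q.E.D.**

## C. Proof of Theorem 3

We first treat the case $\nu=2$, $m=12$.

### C.1 The Shape of the Pools

Let $\mathcal H$ be the span of $\cos\theta,\sin\theta,\cos5\theta,\sin5\theta$, with the $L^2$ norm $\|h\|$. Let $\mathcal E$ be the 11-dimensional space of trigonometric polynomials with frequencies $0,2,\dots,10$. We write $\bar\psi$ for the mean of $\psi\in\mathcal E$. Inequalities between functions are meant to hold for all $\theta$. Rotations act by shifting $\theta$.

We identify a triple $\xi=(c,h,\psi)\in\mathbb R\times\mathcal H\times\mathcal E$ with the function
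$$(r,\theta)\mapsto c-2rh(\theta)+r^2\psi(\theta),$$
which takes the same value at $(r,\theta)$ and $(-r,\theta+\pi)$. It is nonnegative if and only if $c\ge0$, $\psi\ge0$ and $h^2\le c\psi$.

Let $\mathcal F$ be the 13-dimensional space of triples that vanish at $(1,0)$ together with their gradient. That is, $c=h(0)=\psi(0)$ and $\psi'(0)=2h'(0)$. The model pool is
$$P=\{\xi\in\mathcal F:\ \xi\ge0,\ \bar\psi=1\}.$$
It is a compact convex set in an affine space parallel to the 12-dimensional space $U=\{\xi\in\mathcal F:\bar\psi=0\}$. Its interior contains $\xi^\circ=(1,\cos\theta,1)$, because there $c\psi-h^2=\sin^2\theta$.

Given $h\in\mathcal H$ and $\psi>0$, put $c(h,\psi)=\max_{r,\theta}[2rh(\theta)-r^2\psi(\theta)]$. This function is convex. For each $\psi$ and almost every $h$, it is differentiable in $h$, and so the maximum is attained at a single point $(r,\theta)$ with $r>0$. Then
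$$\xi=\big(c(h,\psi)/r^2,\ h(\cdot+\theta)/r,\ \psi(\cdot+\theta)\big)\tag{C.1}$$
is a nonnegative element of $\mathcal F$.

Let $Q_\psi$ be the image under $h\mapsto\xi$ of Lebesgue measure on $\{h:r\le1\}$. This finite measure is weakly continuous in $\psi$, by dominated convergence. It does not change when $\psi$ is rotated. Define
$$T_\delta=\{\psi\in\mathcal E:\ \bar\psi=1,\ \psi>\delta\},\qquad Q=\int_{T_\delta}Q_\psi\,d\psi .$$
By scaling and rotation invariance, Lebesgue measure on $\mathcal H\times T_\delta$ is a constant multiple of $r^3\,dr\,d\theta\,Q(d\xi)$ in the coordinates $(r,\theta,\xi)$.

The next lemma says that weights depending only on $\psi$ can move the mean of a pool in every direction, including the $h$ directions.

**Lemma C.1.** *There are $\delta>0$ and a ball $B\subset\operatorname{int}P$ around $\xi^\circ$, on which $\psi>\delta$, with the following property. For all $\xi'\in B$, $v\in U$ and integers $j\ge0$, there is a rotation-invariant $\varphi\in C_c^\infty(T_\delta)$, $\varphi\ge0$, such that*
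$$\int_P(\xi-\xi')\,\|h\|^{2j}\varphi(\psi)\,Q(d\xi)=v .$$

**Proof.** Call $g\in\mathcal H$ *pinned* if $g(0)=1$ and $g$ has zeros $\theta_1,\theta_2,\theta_3\in(0,\pi)$ at which the evaluation functionals on $\mathcal H$ are linearly independent. Only multiples of $g$ then vanish at these three points. Let $\chi=\prod_i\sin^2(\theta-\theta_i)$. Let $\zeta\in\mathcal E$ have frequencies at most 4, vanish at $0$ and $\pi$, and be positive elsewhere. We call
$$\xi^*=(1,\ g,\ g^2+\chi\zeta)\in\mathcal F$$
a *pinned triple*.

*Step 1: Mass can be concentrated at any pinned triple.* Let $\psi=g^2+\chi\zeta$. We claim that the normalized measures $\|h\|^{2j}Q_{\psi+\varepsilon}$ converge to the point mass at $\xi^*$ as $\varepsilon\to0$, uniformly in $j$.

Let $S_\varepsilon=\{h\in\mathcal H:h^2\le\psi+\varepsilon\}$, and let $\theta(h)$ maximize $h/\sqrt{\psi+\varepsilon}$. The triple (C.1) is constant along rays in $\mathcal H$. For $h\in\partial S_\varepsilon$ and $\theta=\theta(h)$, we have $r=(\psi(\theta)+\varepsilon)^{-1/2}$, and the triple equals
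$$\big(\psi(\theta)+\varepsilon,\ \sqrt{\psi(\theta)+\varepsilon}\;h(\cdot+\theta),\ \psi(\cdot+\theta)+\varepsilon\big).$$
Since $\dim\mathcal H=4$, the measure $Q_{\psi+\varepsilon}$ is the image of $(\psi(\theta(h))+\varepsilon)^2\,dh$ on $S_\varepsilon$.

Because $g$ is pinned, $S_\varepsilon$ decreases to the segment $[-1,1]g$. Any limit of pairs $(h,\theta(h))$ with $h\in\partial S_\varepsilon$ therefore has the form $(\lambda g,\theta)$, with $|\lambda|\le1$ and $\lambda g(\theta)=\sqrt{\psi(\theta)}$. There are two possibilities.

- If $\psi(\theta)>0$, then $\chi\zeta$ vanishes at $\theta$ and $g$ does not. So $\theta\in\{0,\pi\}$, and the triples converge to $\xi^*$.
- If $\psi(\theta)=0$, then the first two components of the triples tend to zero, and so does the weight $(\psi+\varepsilon)^2$.

It remains to show that the first case occupies a fixed fraction of $S_\varepsilon$. Let $O$ be a neighborhood of $\{0,\pi\}$ on which $\psi\ge1/2$. Outside $O$ we have $g^2\le C\chi\zeta$, and hence $|g|\le(1-8\eta)\sqrt\psi$ for some $\eta\in(0,1/8)$.

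Take $h\in g/2+\eta S_\varepsilon\subset S_\varepsilon$. The ratio $h/\sqrt{\psi+\varepsilon}$ is at most $1/2-3\eta$ outside $O$. It is at least $1/2-\eta-o(1)$ at $\theta=0$. So $\theta(h)\in O$ on a fraction $\eta^4$ of $S_\varepsilon$, and the weight there is at least $1/4$.

This proves the claim for $j=0$. The factor $\|h\|^{2j}$ only lowers the relative weight of the second case, so the convergence is uniform in $j$.

*Step 2: Pinned triples surround $\xi^\circ$.* Let $\mathcal C\subset\mathcal F$ be the closed convex cone that they generate. Letting $\zeta\to0$ shows that $(1,g,g^2)\in\mathcal C$ for every pinned $g$. Scaling $\zeta$ up shows that $(0,0,\chi\zeta)\in\mathcal C$.

For generic $\theta_1,\theta_2,\theta_3$, the evaluations at $0,\theta_1,\theta_2,\theta_3$ are independent, so a pinned $g$ with these zeros exists. By closure, $\mathcal C$ contains $(0,0,\sin^2\theta\prod_{i=1}^4\sin^2(\theta-\theta_i))$ for all $\theta_i$. A nonnegative $\psi_1\in\mathcal E$ with $\psi_1(0)=0$ is a nonnegative combination of such products, as one sees by factoring it as a form of degree ten in $(\cos\theta,\sin\theta)$. Thus $(0,0,\psi_1)\in\mathcal C$.

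Now take $A<1$ close to one and consider the four functions
$$g_l=\cos\theta\,\big[1+A\sin\theta\,(\pm\cos3\theta\pm\sin3\theta)\big]\in\mathcal H,\qquad l=1,\dots,4.$$
They satisfy
$$\tfrac14\sum_lg_l=\cos\theta,\qquad 1-\tfrac14\sum_lg_l^2=\sin^2\theta\,(1-A^2\cos^2\theta).\tag{C.2}$$

We check that each $g_l$ is pinned. The function $\sin\theta(\pm\cos3\theta\pm\sin3\theta)$ equals $-1$, with nonzero derivative, at one of the points $\pi/4,\pi/2,3\pi/4$. Its minimum is therefore below $-1$. For $A$ near one, the bracket in $g_l$ takes negative values, while it is positive at $0$, $\pi/2$ and $\pi$. So $g_l$ changes sign at $\pi/2$ and at two points $\theta_1,\theta_2\in(0,\pi)$ on the same side of $\pi/2$.

The elements of $\mathcal H$ that vanish at $\pi/2$ are $\cos\theta\,[\alpha_0+\sin\theta(\alpha_1\cos3\theta+\alpha_2\sin3\theta)]$. The vectors $(1,\sin\theta_k\,e^{3i\theta_k})$, $k=1,2$, are independent because $|\sin\theta_1|\ne|\sin\theta_2|$. Hence $g_l$ is pinned. So is every nearby $g\in\mathcal H$ with $g(0)=1$, since sign changes and independence persist.

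Let $(1,h,\psi)\in\mathcal F$ be close to $\xi^\circ$, and put $\tilde g_l=g_l+h-\cos\theta$. Then
$$(1,h,\psi)=\tfrac14\sum_l(1,\tilde g_l,\tilde g_l^2)+(0,0,\psi_1).$$
Here $\psi_1(0)=\psi_1'(0)=0$, and $\psi_1$ is close to the second function in (C.2). So $\psi_1\ge0$. Thus $\xi^\circ$ is an interior point of $\mathcal C$.

*Step 3: Conclusion.* By Step 2, finitely many pinned triples, normalized to $\bar\psi=1$, contain $\xi^\circ$ in the interior of their convex hull. By Step 1 and rescaling, there are finitely many $\psi_i>0$ with mean one such that, for every $j$, the barycenters of the measures $\|h\|^{2j}Q_{\psi_i}$ contain a fixed ball around $\xi^\circ$ in their convex hull.

Choose $\delta$ below all the minima of the $\psi_i$, and let $B$ be a sufficiently small concentric ball. For given $j$, let $\varphi_i$ be invariant bump functions concentrated near the rotation orbits of the $\psi_i$. By weak continuity, the vectors $\int(\xi-\xi')\|h\|^{2j}\varphi_i\,dQ$ positively span $U$. A nonnegative combination of the $\varphi_i$ is the required $\varphi$. **Q.E.D.**

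### C.2 The State Space and the Candidate Policy

Let $I=\{2,4,6,8,10\}$. Write states as $y=(y_1,y_5,(y_k)_{k\in I})\in\mathbb C^7$, with $q(y)=|y_1|^2-\sum_{k\ne1}|y_k|^2$. Rotations act by $y_k\mapsto e^{ik\theta}y_k$. Put $b=1-s^2$, so that $\kappa=5/b$ in (2), and define
$$h_y(\theta)=\operatorname{Re}(\bar y_1e^{i\theta}-s\bar y_5e^{5i\theta}),\qquad t_y(\theta)=\operatorname{Re}\sum_{k\in I}\bar y_ke^{ik\theta}.$$
We have $q(X(r,\theta))=br^2/(1-\kappa r^2)$. Therefore, for every number $c$,
$$(1-\kappa r^2)\big[c-2\ell_{X(r,\theta)}(y)\big]=c-2rh_y(\theta)+r^2\psi(\theta),\qquad \psi=b-\kappa c+2t_y.\tag{C.3}$$
This is an affine identification of the pairs $(y,c)$ with the triples that satisfy $\bar\psi+\kappa c=b$.

In the rest of the proof, $p$ denotes the convex function $\sup\{\ell_{X(r,\theta)}:0\le r<\kappa^{-1/2}\}$. The first coordinate of $X$ takes every complex value, so $p\ge W$. By (C.3), if the triple of $(y,c)$ is nonnegative and vanishes at $(r,\theta)$ with $r<\kappa^{-1/2}$, then $c/2=p(y)=\ell_{X(r,\theta)}(y)$.

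For $\xi=(c,h,\psi)\in P$, let $Y(r,\theta,\xi)$ be the state with the triple
$$\frac b{1+\kappa r^2c}\,\big(r^2c,\ rh(\cdot-\theta),\ \psi(\cdot-\theta)\big).\tag{C.4}$$
Then $p=\ell_{X(r,\theta)}$ at this state. A direct computation gives $X(r,\theta)=Y(r,\theta,\xi_r)$, where $\xi_r$ is the normalization to $\bar\psi=1$ of
$$\Big(b,\ \ \cos\theta-s^2\cos5\theta,\ \ b-2r^2\sum_{k\in I}(1-\cos k\theta)\Big).$$
Choose $s,R>0$ so small that $25s^2+440R^2<1$ and $\xi_r$ is interior to $B$ for $|r|\le R$. Since $1-\cos k\theta\le k^2(1-\cos\theta)$, each of these $\xi_r$ satisfies $|h|\le\psi$.

Let $\Omega$ be the set of $y$ for which some $c>0$ gives a triple with
$$h_y^2<c\psi,\qquad |h_y|<R\psi,\qquad \psi>\delta\bar\psi .$$
Define $\Omega_0\supset\Omega$ in the same way, with $0$ in place of $\delta$. Both sets are projections of bounded open convex sets of triples. Hence both are bounded, open and convex.

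Lowering $c$ preserves the last two inequalities. We can therefore lower it until the triple has a zero, and this zero has $r<R$. Conversely, such a zero disappears when $c$ is raised slightly. So $y\in\Omega$ exactly when the triple with $c=2p(y)$ is nonnegative, has a zero, and satisfies the last two inequalities. The same holds for $\Omega_0$.

It follows that $X(r,\theta)\in\Omega$ for $r<R$. Also, almost every $y\in\Omega$ has a unique representation $y=Y(r,\theta,\xi)$ with $0<r<R$. The candidate policy is $a(y)=X(r,\theta)$.

We next compute the distribution on its pools. Put $w=(rh(\cdot-\theta),\psi(\cdot-\theta)-1)$ and $\Lambda(w)=1+\kappa r^2c$. By (C.4), $(h_y,2t_y)=bw/\Lambda(w)$. The function $\Lambda$ is convex, and the envelope theorem gives $\Lambda-w\cdot\nabla\Lambda=1-\kappa r^2$. So the map $w\mapsto y$ has Jacobian proportional to $\Lambda^{-15}(1-\kappa r^2)$. It is injective where $r<R$, because $y$ determines its triple.

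Let $\mu$ be a rotation-invariant function that vanishes outside $\Omega_0$. In the coordinates $(r,\theta,\xi)$, the measure $\mu\,dy$ on $\Omega$ is proportional to
$$r^3(1-\kappa r^2)(1+\kappa r^2c)^{-15}\,\mu(Y(r,\theta,\xi))\,dr\,d\theta\,Q(d\xi).$$
Together with (C.4), this shows that $E[\omega|a]=a$ holds provided that
$$D_\mu(r):=\int_P(\xi-\xi_r)\,(1+\kappa r^2c)^{-16}\,\mu(Y(r,0,\xi))\,Q(d\xi)=0\qquad\text{for }0<r<R.\tag{C.5}$$
Indeed, (C.5) makes the mean triple of the pool proportional to the triple of $X(r,\theta)$. Both satisfy $\bar\psi+\kappa c=b$, so they are equal.

### C.3 The Prior

**Lemma C.2.** *For every rotation-invariant $\rho\in C_c^\infty(\Omega_0)$ with $\rho\ge0$, there is a rotation-invariant $\mu\in C_c^\infty(\Omega_0)$ that satisfies $\mu\ge\rho$ and (C.5).*

**Proof.** For a smooth invariant $\mu$, the formula in (C.5) defines a smooth $U$-valued function on $(-R,R)$. It is even, because $Y(-r,0,\xi)=Y(r,\pi,\xi)$. Its Taylor series at zero depends only on the derivatives of $\mu$ along $\{h_y=0\}$.

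*Step 1: Cancelling the Taylor series.* Let $\eta\ge0$ be a smooth, compactly supported function equal to one near zero. Consider the terms
$$\rho_j(y)=\|h_y\|^{2j}\,\varphi_j(1+2t_y/b)\,\eta(\|h_y\|/\varepsilon_j),\qquad j\ge0,$$
with $\varphi_j$ as in Lemma C.1. By (C.4),
$$D_{\rho_j}(r)=b^{2j}r^{2j}\int_P(\xi-\xi_0)\,\|h\|^{2j}\varphi_j(\psi)\,Q(d\xi)+O(r^{2j+2}).$$
The Taylor series of $D_{\rho_j}$ does not depend on $\varepsilon_j$. By Lemma C.1, we can choose $\varphi_0,\varphi_1,\dots\ge0$ successively so that $D_{\rho+\rho_0+\dots+\rho_j}=O(r^{2j+2})$.

As in Borel's lemma, take $\varepsilon_j$ so small that $\|\rho_j\|_{C^j}\le2^{-j}$ for $j\ge1$. The compact set
$$Z=\{y:\ h_y=0,\ 1+2t_y/b\ge\delta\}$$
lies in $\Omega_0$. For small $\varepsilon_j$, all the $\rho_j$ are therefore supported in one compact subset of $\Omega_0$. Thus $\tilde\mu=\rho+\sum_j\rho_j$ belongs to $C_c^\infty(\Omega_0)$. The remainder $D=D_{\tilde\mu}$ vanishes to infinite order at zero. It also vanishes for $r$ near $R$, because $|h_y|/\psi$ is bounded away from $R$ on compact subsets of $\Omega_0$.

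*Step 2: Cancelling the remainder.* Each $\xi\in B$ dominates a positive multiple of $\xi^\circ$. Hence $(1,0)$ is its only zero with $r\ge0$, and this zero is a nondegenerate minimum. By the implicit function theorem, $(r,\theta,\xi)\mapsto w$ is a diffeomorphism onto its image for $r>0$ and $\xi\in B$. In particular, $Q$ has a smooth positive density $Q'$ on $B$. Moreover, $Y$ is a smooth chart for $0<r<R$ and $\xi\in B$, with Jacobian of order $r^3$.

Choose $R'<R$ so that $D$ vanishes on a neighborhood of $[R',R)$. Let $\vartheta\ge0$ be a smooth even function on $U$ with $\int vv^\top\vartheta(v)\,dv=\mathrm{Id}$. Take its support within the unit ball, and so small that $\xi_r+v\in B$ and $Y(r,\theta,\xi_r+v)\in\Omega$ for $r\le R'$ and $v$ in the support.

Let $A(r)\ge|D(r)|$ be smooth, vanish for $r\ge R'$, and vanish to infinite order at zero. Such a function is obtained by summing bump functions on dyadic intervals, weighted by the local maxima of $|D|$. Define
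$$k(Y(r,\theta,\xi))=\frac{(1+\kappa r^2c)^{16}}{Q'(\xi)}\,\vartheta(\xi-\xi_r)\,\big[A(r)-D(r)\cdot(\xi-\xi_r)\big],$$
and set $k=0$ outside the chart. Then $k\ge0$ is invariant and compactly supported in $\Omega_0$, and $D_k=-D$.

The function $k$ is smooth where $h_y\ne0$. On its support, $\|h_y\|$ is comparable to $r$. By Cramer's rule, each derivative of the inverse chart grows at most like a power of $1/r$. Since $A$ and $D$ vanish to infinite order, all derivatives of $k$ tend to zero faster than any power of $\|h_y\|$. So $k$ is smooth everywhere, and $\mu=\tilde\mu+k$ has the required properties. **Q.E.D.**

**Completion of the proof.** Apply Lemma C.2 to countably many functions $\rho$ whose positivity sets cover $\Omega_0$. Add the resulting functions with rapidly decreasing positive weights. Since (C.5) is linear, we obtain $\mu\in C^\infty(\mathbb R^{14})$ that satisfies (C.5) and is positive exactly on $\Omega_0$. Let $\mu_0$ be its normalized restriction to $\Omega$. Assumption 1 holds.

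The candidate policy satisfies $E[\omega|a]=a$. For any other design $a'$, the inequality $W\le p$ and Jensen's inequality give
$$E[W(a')]\le E[p(a')]\le E[p(\omega)]=E[\ell_a(\omega)]=E[W(a)].$$
So the candidate is the unique optimal policy. Under it, $\theta$ is uniform and $r$ has a positive density on $(0,R)$. Its manifold is therefore (2).

This surface is smooth for $r>0$. Its tangent cone at the origin is $\{(re^{i\theta},sre^{5i\theta},0)\}$, which spans a four-dimensional space and so is not a plane. By (C.4), the pools of signals near the origin lie in a small neighborhood of $Z$, where $\mu$ is bounded away from zero.

For general $\nu\ge2$ and $m\ge12$, append independent coordinates, uniform on $(-1,1)$. Let $y_+$ denote the $\nu-2$ new coordinates on which $W$ is convex. Reveal $y_+$ and conceal the other $m-12$ new coordinates. The same verification, with $p+|y_+|^2/2$ in place of $p$, shows that this policy is optimal. Its manifold is the product of (2) with $(-1,1)^{\nu-2}\times\{0\}$. **Q.E.D.**
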